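\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\q{\mathbf{q}}
\def\bb{\mathbf{b}}
\def\cc{\mathbf{c}}
\def\dd{\mathbf{d}}
\def\vv{\mathbf{v}}
\def\0{\mathbf{0}}
\def\1{\mathbf{1}}
\def\A{\mathbf{A}}
\def\be{\boldsymbol{\beta}}
\def\si{\boldsymbol{\sigma}}
\def\lam{\lambda}
\def\C{\mathcal{C}}
\def\R{\mathbb{R}}

\title{Which Set System Auctions Have Marginal Cost Benchmarks?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A customer hires $k$ disjoint teams of agents, and $\phi(k)$ is the least cost of doing so. Adler and Hochbaum showed that when the teams are given by a totally unimodular system, the most expensive first price equilibrium pays $k[\phi(k+1)-\phi(k)]$. We determine the set systems for which this formula holds for every $k$ and in every monopoly-free market, where a market may have any number of agents for each task. They are the systems that are totally unimodular face by face. Some of them have no totally unimodular formulation, even with auxiliary variables. The cheapest equilibrium obeys the same formula, for every $k$ and in every such market, if and only if the system is ideal and avoids one configuration of three teams. For an arbitrary system and $k=1$, avoiding this configuration is necessary and sufficient for the cheapest and the most expensive equilibrium to pay the same in every monopoly-free market.
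\end{abstract}

\section{Introduction}

In a \emph{set system auction} a job can be carried out by any one of several \emph{teams}, each of which is a set of tasks. Every agent can perform one task, at a cost of her own, and a customer who has $k$ jobs must hire enough agents to staff $k$ teams. The frugality of a truthful mechanism \cite{at} is measured by comparing its payments with a benchmark. The two standard benchmarks are the cheapest Nash equilibrium of the first price auction, $\nu(k)$, introduced in \cite{kkt}, and the most expensive one, $\mu(k)$, introduced in \cite{egg}.

Let $\phi(k)$ be the least cost of staffing $k$ teams. The case where the teams are the $s$--$t$ paths of a network is studied in \cite{cegp,ksm}, and \cite{cegp} shows that there $\mu(k)\ge k[\phi(k+1)-\phi(k)]$. Adler and Hochbaum \cite{ah} prove that
\begin{equation}\label{eq:id}
\mu(k)=k[\phi(k+1)-\phi(k)]
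\end{equation}
whenever the teams come from the binary solutions of a system $\A\x=\bb$ in which $(\A,\bb)$ is totally unimodular. In words, each team is paid the marginal cost of one more team.

Formula (\ref{eq:id}) mentions no matrix, so it makes sense for every set system. It is not always true. Take a directed triangle with arcs of cost $0$, join a root to its three nodes by arcs of cost $1$, and let the teams be the spanning arborescences. With one agent for each arc we get $\phi(1)=1$ and $\phi(2)=3$, while $\mu(1)=1$. Our aim is to find out how much of total unimodularity is forced by (\ref{eq:id}), and when the min benchmark obeys the formula as well.

\subsection{Contributions}

We fix the teams and let the \emph{market} vary, that is, the number of agents for each task and their nonnegative costs. In the setting of \cite{ah} this amounts to deleting and duplicating columns. All our necessity proofs use markets with several agents for a task, and all statements about benchmarks refer to monopoly-free markets.

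A \emph{face} of a set system is the family of its cheapest teams under some positive prices for the tasks. We call the system \emph{locally totally unimodular} if the affine hull of each face has the form $\{\x : \A\x=\bb\}$ with $(\A,\bb)$ totally unimodular. The matrix may depend on the face. A \emph{Braess triple} is a face consisting of three teams $T_0,T_1,T_2$ such that $T_0\setminus T_1$ and $T_0\setminus T_2$ intersect and neither contains the other. The three paths of the Wheatstone network are an example, with $T_0$ the path through the bridge. We prove the following.

\begin{itemize}
\item Formula (\ref{eq:id}) holds for all $k$ and all markets if and only if the system is locally totally unimodular (Theorem \ref{th:max}). With $n$ tasks it is enough to know the formula for $k<n/2$, and for odd $n$ this range cannot be shortened (Proposition \ref{pr:odd}).
\item In an arbitrary system, $\nu(1)=\mu(1)$ in all markets if and only if there is no Braess triple (Theorem \ref{th:one}).
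\item We have $\nu(k)=\mu(k)=k[\phi(k+1)-\phi(k)]$ for all $k$ and all markets if and only if the system is ideal and has no Braess triple (Theorem \ref{th:min}).
\item The locally totally unimodular systems are closed under taking blockers (Proposition \ref{pr:blocker}), so (\ref{eq:id}) holds for $s$--$t$ cuts. They include a system of six teams that has no totally unimodular formulation, even with auxiliary variables (Theorem \ref{th:example}).
\end{itemize}

We know of no earlier converse to (\ref{eq:id}) and no earlier characterization of the systems whose two benchmarks agree. The Wheatstone network is used to separate the benchmarks in \cite{egg}. Unimodularity is known to govern the existence of competitive equilibria with indivisible goods \cite{dkm,bk}, and our first theorem is in that spirit.

The closest polyhedral work is that of Chervet, Grappe and Robert \cite{cgr}, who characterize box-totally dual integral polyhedra face by face. Local total unimodularity is their condition applied to a cone over the set system. Proposition \ref{pr:round}(c) and the polarity step in Proposition \ref{pr:blocker} are their arguments, and Proposition \ref{pr:blocker} is a blocking counterpart of the theorem on box-perfect graphs in \cite{cg}.

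For congestion games, set systems that are immune to the Braess paradox are studied in \cite{fghpz}. Chen, Wang and Yu \cite{cwy} recently characterized immunity to its strong form by a series--parallel condition on subfamilies. We compare their condition with ours at the end of Section \ref{sec:min}.

\subsection{Notation and Preliminaries}

Vectors and matrices are set in boldface. A set is identified with its incidence vector, and $\w(T)=\sum_{e\in T}w_e$.

Let $L$ be a linear subspace of a coordinate space. A set of coordinates is \emph{independent} in $L$ if these coordinates are linearly independent as functions on $L$. A maximal independent set is a \emph{basis}. A nonzero vector of $L$ is \emph{elementary} if its support is minimal. The subspace is \emph{regular} if it is the kernel of a totally unimodular matrix. We use four standard facts \cite{tutte,schrijver,rock}.
\begin{description}
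\item[(R1)] $L$ is regular if and only if $L^\perp$ is regular, and if and only if each elementary vector of $L$ is a multiple of a $\{0,\pm1\}$ vector.
\item[(R2)] $L$ is regular if and only if each vector of $L$ that is integer on some basis is integer.
\item[(R3)] Regularity is preserved by setting a coordinate to zero, projecting it out, changing its sign, or adding its axis to $L$.
\item[(R4)] In any subspace, each vector $\vv$ is a sum of elementary vectors whose nonzero entries have the same signs as the corresponding entries of $\vv$.
\end{description}

\section{The $k$-Team Auction Problem}

Let $E=\{1,\ldots,n\}$ be the set of tasks. A \emph{set system} $\C$ is a nonempty family of nonempty subsets of $E$, the teams, none of which contains another. Let $Q=\operatorname{conv}\C+\R^n_+$. Let $K$ be the cone of vectors $(\x,\lam)$ generated by $(T,1)$, $T\in\C$, and by $\R^n_+\times\{0\}$.

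For $\w\ge\0$, let $\C_\w$ be the family of teams that minimize $\w(T)$. The faces of $\C$ are the families $\C_\w$ with $\w>\0$. For a face $F$, let $K_F$ and $L_F$ be the cone and the subspace generated by $(T,1)$, $T\in F$. Thus $\C$ is locally totally unimodular exactly when every $L_F$ is regular. If $\w>\0$ defines $F$ and is scaled so that $\w(T)=1$ on $F$, then
\begin{equation}\label{eq:face}
\w\x\ge\lam \mbox{ on } K,\quad\mbox{with equality exactly on } K_F .
\end{equation}

Perturbing $\w$ shows that the vertex set of any nonempty face of the polytope $\operatorname{conv}F$ is again a face of $\C$. Also, for each $(\x,\lam)\in K$ there is an $\x'\le\x$ with $(\x',\lam)$ in some $K_F$. To see this, minimize $\1\x'$ subject to $(\x',\lam)\in K$ and $\x'\le\x$, and dualize the upper bounds.

A \emph{totally unimodular formulation} of $\C$ is a system
\begin{equation}\label{eq:form}
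\A\x+\A'\x'=\bb,\qquad \x,\x'\ge\0,
\end{equation}
with $(\A,\A',\bb)$ totally unimodular, such that $Q$ is the sum of $\R^n_+$ and the projection of the solution set onto $\x$. The systems of \cite{ah}, with the minimal binary solutions as teams, are the case without auxiliary variables $\x'$. A system with such a formulation is locally totally unimodular. Indeed, $\operatorname{conv}F$ is the projection of a face of (\ref{eq:form}), the affine hull of that face is obtained by setting variables to zero, and (R3) applies.

The next proposition takes the place of the decomposition theorem of Baum and Trotter \cite{bt} that is used in \cite{ah}. Part (b) follows the usual peeling argument for compressed polytopes (see \cite{sull}).

\begin{proposition}\label{pr:round}
Let $F$ be a face such that $L_G$ is regular for every face $G\subseteq F$.
\begin{description}
\item[(a)] Each task that occurs in a team of $F$ belongs to a set $D$ with $|D\cap T|=1$ for all $T\in F$.
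\item[(b)] Each integer point of $K_F$ is a sum of vectors $(T,1)$ with $T\in F$.
\item[(c)] Each point $\q\in K_F$ is a convex combination of integer points of $K_F$ that lie between $\lfloor\q\rfloor$ and $\lceil\q\rceil$.
\end{description}
\end{proposition}

\begin{proof}
(a) Let $e$ be the task, and apply (R4) to $(\w,-1)\in L_F^\perp$, with $\w$ as in (\ref{eq:face}). One of the summands is positive at $e$. Its last entry is nonzero, because it is orthogonal to $(T,1)$ for a team $T$ containing $e$. By (R1) it is a multiple of a vector $(D,-1)$.

(b) We use induction on $|F|$. Let $\q$ be the point, choose $T\in F$, and let $t$ be the largest number with $\q'=\q-t(T,1)\in K_F$. If $\q'=\0$ we are done. Otherwise let $G\subseteq F$ be the smallest face with $\q'\in K_G$. By the choice of $t$ we have $T\notin G$, and so $(T,1)\notin L_G$.

By (a), a vector of $L_F$ that vanishes on $E\setminus T$ is a multiple of $(T,1)$. Hence no nonzero vector of $L_G$ vanishes on $E\setminus T$, and this set contains a basis of $L_G$. Since $\q'$ agrees with $\q$ on $E\setminus T$, it is integer by (R2). So $t$ is an integer, and induction applies to $\q'$.

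(c) A nonzero vertex of the intersection of $K_F$ with the box lies in the relative interior of some $K_G$. The coordinates that are at their bounds contain a basis of $L_G$, so the vertex is integer by (R2).
\end{proof}

A \emph{market} is a finite set of agents, where agent $j$ has a task $e(j)$ and a cost $c_j\ge0$. For a set $S$ of agents, the vector $\x^S$ counts the members of $S$ by task. We call $S$ \emph{$k$-feasible} if $\x^S$ is a sum of $k$ teams, with repetitions allowed. The least cost of a $k$-feasible set is $\phi(k)$, which is infinite if there is no such set. The market is \emph{monopoly-free at $k$} if $k$-feasible sets exist and no agent belongs to all of them. This is so whenever $\phi(k+1)<\infty$.

For an integer $t$, let $f_e(t)$ be the cost of the $t$ cheapest agents for task $e$. We interpolate linearly between integers, and put $f_e=\infty$ below $0$ and above the number of agents for $e$. With $f(\x)=\sum_e f_e(x_e)$, the linear relaxation of the customer's problem is
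\[
\mathcal{P}(\lam):\qquad \psi(\lam)=\min\{f(\x) : (\x,\lam)\in K\}.
\]
The function $\psi$ is convex, and $\psi(k)\le\phi(k)$ for integer $k$. We say that the market is \emph{exact at $k$} if $\phi(k+1)<\infty$ and
\[
\psi(k+t)=(1-t)\phi(k)+t\phi(k+1)\qquad\mbox{for } 0\le t\le1 .
\]

\begin{proposition}\label{pr:exact}
If $\C$ is locally totally unimodular, then every market that is monopoly-free at $k$ is exact at $k$.
\end{proposition}

\begin{proof}
Let $0\le t\le 1$ and suppose that $\psi(k+t)<\infty$. Since $f$ is nondecreasing on its domain, $\mathcal{P}(k+t)$ has an optimal solution in some $K_F$. Write it as in Proposition \ref{pr:round}(c). The function $f$ is finite and affine on the box, and by part (b) the integer points used come from $k$-feasible and $(k+1)$-feasible sets. Hence $\psi(k+t)\ge(1-t)\phi(k)+t\phi(k+1)$, where the last term is absent if $t=0$.

As in \cite{ah}, the average of all $k$-feasible sets uses no agent fully, so it can be scaled up slightly. Thus $\psi(k+t)<\infty$ for some $t>0$, which gives $\phi(k+1)<\infty$. The reverse inequality now follows for all $t\in[0,1]$ by convexity.
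\end{proof}

A \emph{cover} is a set of tasks that meets every team, and the minimal covers form the \emph{blocker} of $\C$. The system is \emph{ideal} if $Q=\{\x\ge\0 : \x(D)\ge1 \mbox{ for all covers } D\}$.

\begin{proposition}\label{pr:blocker}
If $\C$ is locally totally unimodular, then it is ideal and its blocker is locally totally unimodular.
\end{proposition}

\begin{proof}
Let $\w\ge\0$ satisfy $\min_T\w(T)=1$. Put $\Phi=\{(\x,\lam)\in K : \w\x=\lam\}$, and let $Z$ be the set of zeros of $\w$. Every point of $K$ dominates a point of some $K_F$ with the same $\lam$, so $\Phi$ is the union of the finitely many cones $K_F+\R^Z_+$ with $K_F\subseteq\Phi$. One of them has the dimension of $\Phi$. The span of $\Phi$ is therefore some $L_F+\R^Z$, which is regular by (R3). If $\w\x\ge1$ defines a facet of $Q$, then $(\w,-1)$ spans the orthogonal complement of $\Phi$, and $\w$ is binary by (R1). So $\C$ is ideal.

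Now let $F'$ be the face of the blocker defined by $\bar\x>\0$, scaled so that $\bar\x(D)=1$ for $D\in F'$. The cone $K$ is described by $\x\ge\0$, $\lam\ge0$, and $\x(D)\ge\lam$ for the minimal covers $D$. The inequalities that are tight at $(\bar\x,1)\in K$ are exactly those with $D\in F'$. Taking for $\w$ the average of $F'$, we see that $\{(\x,\lam) : \x(D)=\lam \mbox{ for all } D\in F'\}$ is the span of $\Phi$, and so is regular. By (R1) and (R3), $L_{F'}$ is regular.
\end{proof}

\section{Benchmark Problems}

Let the market be monopoly-free at $k\ge1$, and let $S$ be a cheapest $k$-feasible set. Following \cite{kkt,egg}, a vector $\z$ of bids is an \emph{equilibrium} if
\begin{align}
& z_j\ge c_j \mbox{ for } j\in S,\qquad z_j=c_j \mbox{ for } j\notin S,\label{eq:b1}\\
& \z(S)\le\z(S') \mbox{ for every $k$-feasible set } S',\label{eq:b2}\\
& \mbox{each } j\in S \mbox{ lies outside some $k$-feasible set } S' \mbox{ with } \z(S')=\z(S).\label{eq:b3}
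\end{align}
The benchmarks $\mu(k)$ and $\nu(k)$ are the largest and the smallest value of $\z(S)$ over all equilibria.

Two observations from \cite{egg} will be used. First, a maximizer of $\z(S)$ subject to (\ref{eq:b1}) and (\ref{eq:b2}) satisfies (\ref{eq:b3}). Second, the benchmarks do not depend on the choice of $S$, since (\ref{eq:b1}) and (\ref{eq:b2}) allow $z_j>c_j$ only for agents that belong to every cheapest set.

\subsection{The Max Benchmark Problem}

We first show that one half of (\ref{eq:id}) needs no assumption on the system.

\begin{proposition}\label{pr:upper}
In every set system, in every market that is monopoly-free at $k$, and for every integer $l>k$,
\[
\mu(k)\le k\,\frac{\phi(l)-\phi(k)}{l-k}.
\]
\end{proposition}

\begin{proof}
We may assume that $\phi(l)<\infty$. Let $\z$ attain $\mu(k)$, and let $S'$ be a cheapest $l$-feasible set. Split $S'$ into $l$ staffed teams. The $k$ of them with the lowest bids form a $k$-feasible set, so $\z(S')\ge\frac lk\mu(k)$ by (\ref{eq:b2}). By (\ref{eq:b1}), $\z(S')\le\phi(l)+\mu(k)-\phi(k)$. The two inequalities give the claim.
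\end{proof}

Condition (\ref{eq:b2}) compares $S$ only with other $k$-feasible sets, so an equilibrium need not yield dual prices for the relaxation. Part (b) below shows that it does once (\ref{eq:id}) is also known for fewer teams.

\begin{proposition}\label{pr:dual}
Let $\C$ be any set system.
\begin{description}
\item[(a)] If a market is exact at $k\ge1$, then it satisfies (\ref{eq:id}).
\item[(b)] Let $k\ge0$. Suppose that for each $i=1,\ldots,k$, formula (\ref{eq:id}) holds for $i$ teams in all markets with $\phi(i+1)<\infty$. Then every market with $\phi(k+1)<\infty$ is exact at $k$.
\end{description}
\end{proposition}

\begin{proof}
Put $p=\phi(k+1)-\phi(k)$. By convexity, the market is exact at $k$ if and only if
\begin{equation}\label{eq:support}
f(\x)\ge\phi(k)+p(\lam-k)\qquad\mbox{for all }(\x,\lam)\in K .
\end{equation}

(a) By (\ref{eq:support}), the point $(\x^S,k)$ minimizes $f(\x)-p\lam$ over $K$. Linear programming duality gives a subgradient $\y$ of $f$ at $\x^S$ such that $\y\x\ge p\lam$ on $K$ and $\y\x^S=pk$. As $\y$ is a subgradient, $c_j\le y_{e(j)}$ for $j\in S$ and $c_j\ge y_{e(j)}$ for $j\notin S$.

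Put $z_j=y_{e(j)}$ on $S$ and $z_j=c_j$ elsewhere. Every $k$-feasible set $S'$ has $\z(S')\ge\y\x^{S'}\ge kp=\z(S)$. So $\mu(k)\ge kp$, and Proposition \ref{pr:upper} gives equality.

(b) For $k\ge1$, let $\z$ attain $\mu(k)=kp$, and let $\phi_\z$ be the cost function of the market with costs $\z$. Then
\[
\phi_\z(k)=kp,\qquad \phi_\z(k+1)\le\phi(k+1)+kp-\phi(k)=(k+1)p .
\]
Write $\Delta_i=\phi_\z(i+1)-\phi_\z(i)$. For $1\le i<k$, the hypothesis and Proposition \ref{pr:upper} with $l=i+2$ give $\Delta_i\le(\Delta_i+\Delta_{i+1})/2$. Thus $\Delta_1\le\cdots\le\Delta_k\le p$, and
\[
\phi_\z(1)=kp-\Delta_1-\cdots-\Delta_{k-1}\ge p .
\]
For $k=0$ we have $\phi_\z(1)=p$ with $\z=\cc$.

Let $y_e$ be the lowest bid for task $e$, or $p$ if the task has no agent. Then $\y(T)\ge p$ for every team. The bids exceed the costs by $kp-\phi(k)$ in total, so on $K$,
\[
f(\x)\ge\y\x-[kp-\phi(k)]\ge p\lam-kp+\phi(k).
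\]
This is (\ref{eq:support}).
\end{proof}

In \cite{ah}, formula (\ref{eq:id}) is derived from a single totally unimodular matrix. The following theorem shows that one matrix for each face is enough, and that these matrices must exist.

\begin{theorem}\label{th:max}
For a set system $\C$ on $n$ tasks, the following are equivalent.
\begin{description}
\item[(i)] $\C$ is locally totally unimodular.
\item[(ii)] For every $k\ge1$ and every market that is monopoly-free at $k$, the value $\phi(k+1)$ is finite and $\mu(k)=k[\phi(k+1)-\phi(k)]$.
\item[(iii)] For $1\le k<n/2$, every market with $\phi(k+1)<\infty$ has $\mu(k)=k[\phi(k+1)-\phi(k)]$.
\end{description}
\end{theorem}

\begin{proof}
Propositions \ref{pr:exact} and \ref{pr:dual}(a) show that (i) implies (ii), and (iii) is a special case of (ii).

Assume (iii), and suppose that $L_F$ is not regular for some face $F$. By (R2), there are a basis $B$ of $L_F$ and a noninteger vector of $L_F$ that is integer on $B$. Since $\dim L_F\le n$ by (\ref{eq:face}), this vector has the form $\sum_i\alpha_i(T_i,1)$ with at most $n$ teams $T_i\in F$. Replace the $\alpha_i$ by their fractional parts or by the fractional parts of the $-\alpha_i$, whichever have the smaller sum. We obtain a noninteger point $(\bar\x,\bar\lam)\in K_F$ that is integer on $B$ and has $0<\bar\lam\le n/2$.

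Let $\w$ be as in (\ref{eq:face}), and form a market with $n$ agents for each task. If $e\notin B$, all agents for $e$ have cost $w_e$. If $e\in B$, then $\bar x_e$ of them have cost $0$ and the others have cost $2w_e$. With $\gamma=\sum_{e\in B\cap E}w_e\bar x_e$, we have on the domain of $f$
\[
f(\x)=\w\x+\sum_{e\in B\cap E}w_e\,|x_e-\bar x_e|-\gamma .
\]
So $f(\x)\ge\lam-\gamma$ on $K$. Equality holds at $(\bar\x,\bar\lam)$, and it holds only at points of $K_F$ that agree with $\bar\x$ on $B\cap E$.

Let $k=\lceil\bar\lam\rceil-1<n/2$. By Proposition \ref{pr:dual}(b), the market is exact at $k$. The function $\psi(\lam)-\lam+\gamma$ is thus affine and nonnegative on $[k,k+1]$, and it vanishes at $\bar\lam>k$. Hence it vanishes at $k+1$, and $\phi(k+1)=k+1-\gamma$.

A cheapest $(k+1)$-feasible set therefore gives an integer point $(\x',k+1)\in K_F$ that agrees with $\bar\x$ on $B\cap E$. If $B$ contains the coordinate $\lam$, then $\bar\lam$ is an integer and equals $k+1$. So $(\x',k+1)$ and $(\bar\x,\bar\lam)$ agree on the whole basis $B$ and must be equal. This is a contradiction, as the second point is not integer.
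\end{proof}

The largest value of $k$ in (iii) is needed when $n$ is odd.

\begin{proposition}\label{pr:odd}
Let the tasks be the nodes of a cycle of length $n=2r+1\ge3$, and let the teams be its edges. Then (\ref{eq:id}) holds for $k<r$ in all markets that are monopoly-free at $k$. It fails for $k=r$ in some market with $\phi(r+1)<\infty$.
\end{proposition}

\begin{proof}
The system $\C$ is itself a face, and $L_\C=\{(\x,\lam) : \1\x=2\lam\}$ is not regular. Any other face $G$ consists of edges of a path. In the order of the path, the rows $(T,1)$, $T\in G$, have consecutive ones in each column, so $L_G$ is regular.

Consider a vertex of the intersection of $K_\C$ with an integer box. If it lies in the relative interior of $K_\C$, then $n$ of its $n+1$ coordinates are integer. So $\x$ is integer and positive, and $\lam\ge n/2$. A vertex with $\lam\le r$ therefore lies in some $K_G$ with $G\ne\C$.

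It follows that parts (b) and (c) of Proposition \ref{pr:round} hold for all points with $\lam\le r$. The proof of Proposition \ref{pr:exact} then applies for $k<r$, and Proposition \ref{pr:dual}(a) gives (\ref{eq:id}). By Theorem \ref{th:max}, the formula must fail for $k=r$.
\end{proof}

\subsection{The Min Benchmark Problem}\label{sec:min}

It is shown in \cite{egg} that $\mu(1)/\nu(1)$ can grow linearly with the number of agents, and that computing $\nu(1)$ is NP-hard even when the feasible sets are listed. We show that any gap between the two benchmarks can be traced to three teams. The key is the following proposition.

\begin{proposition}\label{pr:partition}
Suppose that $\C$ has no Braess triple. Let $\w\ge\0$ and $T\in\C_\w$, and let $U$ be the set of tasks of $T$ that are missed by some team of $\C_\w$. Then $U$ is a disjoint union of sets $T\setminus T_i$ with $T_i\in\C_\w$.
\end{proposition}

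\begin{proof}
We first reduce to a face. Let $v_e=1$ on $T$ and $v_e=n$ elsewhere, so that $T$ minimizes $\vv$ over $\C_\w$. For each $e\in U$ in turn, raise $v_e$ as far as this remains true. The raise stops when $T$ is tied with a team of $\C_\w$ that misses $e$, and later raises preserve all ties. So for small $\epsilon>0$, the face $F=\C_{\w+\epsilon\vv}\subseteq\C_\w$ contains $T$ and gives the same set $U$.

We proceed by induction on $|F|$, the case $F=\{T\}$ being trivial. Among the neighbors of $T$ in the polytope $\operatorname{conv}F$, choose $T_1$ so that $X=T\setminus T_1$ is maximal under inclusion. The teams of $F$ that contain $X$ form a face $F'$ with $T\in F'$ and $T_1\notin F'$. It suffices to show that every $e\in U\setminus X$ is missed by a team of $F'$, since induction then partitions $U\setminus X$.

Both $T$ and $T_1$ contain $e$, and some team of $F$ does not. So $\operatorname{conv}F$ has dimension at least two, and it is affinely spanned by its two-dimensional faces through the edge $TT_1$. One of these is not contained in the hyperplane $x_e=1$. In it, the second neighbor $T_2$ of $T$ misses $e$.

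A plane projects injectively onto two of the coordinates, so this two-dimensional face is a parallelogram or a triangle. In a parallelogram the fourth vertex is $T_1+T_2-T\ge\0$, so $T\setminus T_2$ is disjoint from $X$. In a triangle, $T\setminus T_2$ is not a subset of $X$, because of $e$, and it does not properly contain $X$, by maximality. As there is no Braess triple, it is again disjoint from $X$. In both cases $T_2\in F'$.
\end{proof}

\begin{theorem}\label{th:one}
A set system has $\nu(1)=\mu(1)$ in every market that is monopoly-free at $1$ if and only if it has no Braess triple.
\end{theorem}

\begin{proof}
Suppose that there is no Braess triple. Let $S$ staff the team $T$, and name the agents of $S$ by their tasks. Let $\bar c_e$ be the lowest cost of an agent outside $S$ for task $e$, or a number larger than $\mu(1)$ if there is none. By (\ref{eq:b2}), every equilibrium satisfies
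\begin{equation}\label{eq:one}
z_e\le\bar c_e \quad (e\in T),\qquad \z(T\setminus T')\le\bar\cc(T'\setminus T)\quad (T'\in\C).
\end{equation}
Fix an equilibrium $\z$, and let $\w$ equal $\z$ on $T$ and $\bar\cc$ elsewhere. Then $T\in\C_\w$, and every agent for task $e$ bids at least $w_e$. Take $U$ and the teams $T_i$ from Proposition \ref{pr:partition}. Since $\w(T_i)=\w(T)$, we have $\z(T\setminus T_i)=\bar\cc(T_i\setminus T)$.

Let $e\in T\setminus U$. The set that (\ref{eq:b3}) provides for agent $e$ staffs a team of $\C_\w$, with each task bid at exactly its price in $\w$. This team contains the task $e$, which is staffed from outside $S$. Hence $z_e=\bar c_e$.

Applying (\ref{eq:one}) to any other equilibrium $\z'$ now gives
\[
\z'(T)\le\bar\cc(T\setminus U)+\sum_i\bar\cc(T_i\setminus T)=\z(T).
\]
So all equilibria pay the same.

Conversely, let $\C_\w=\{T_0,T_1,T_2\}$ be a Braess triple, with $\w>\0$. Then $T_0$ contains a task $e_0$ that lies in neither $T_1$ nor $T_2$, a task $e_1\in T_1\setminus T_2$, and a task $e_2\in T_2\setminus T_1$. Let $S$ consist of one agent of cost $0$ for each task of $T_0$. Add one agent of cost $w_e$ for each task $e\in E\setminus\{e_1,e_2\}$.

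Let the agents of $S$ bid according to $\w$. The agent for $e_1$ is avoided at the same total bid by staffing $T_2$, the agent for $e_2$ by staffing $T_1$, and every other agent of $S$ has a substitute. So the market is monopoly-free, and $\nu(1)\le\w(T_0)$.

Now raise the prices and the bids of $e_1$ and $e_2$ by a small $\epsilon>0$, and lower the price of $e_0$ and the bid of its agent in $S$ by $\epsilon$. The price of each of $T_0,T_1,T_2$ rises by $\epsilon$, and all other teams remain more expensive. No agent bids less than the price of her task. Thus (\ref{eq:b1}) and (\ref{eq:b2}) still hold, and $\mu(1)\ge\w(T_0)+\epsilon$.
\end{proof}

When the teams are listed, the condition of Theorem \ref{th:one} can be tested in polynomial time, with one linear program for each triple.

For larger $k$ we need more information on the spaces $L_F$. A \emph{pricing} of a face $F$ is a vector $\be\in\R^n$, with entries of any sign, such that $\be(T)=1$ for all $T\in F$. It is \emph{basic} if its support is independent in $L_F$. The support of any pricing contains the support of a basic one, and an independent set supports at most one pricing. We call $F$ \emph{plain} if all its basic pricings are binary.

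\begin{proposition}\label{pr:plain}
If $F$ is plain, then $L_F$ is regular, and every elementary vector of $L_F$ of the form $(\dd,1)$ is binary.
\end{proposition}

\begin{proof}
We verify (R1) for $L_F^\perp$. An elementary vector of $L_F^\perp$ with nonzero last entry is a multiple of $(\be,-1)$ for a basic pricing $\be$, and so has the required form. It remains to consider an elementary vector $(\si,0)$ whose support $D$ has at least two elements.

Each task of $D$ occurs in a team of $F$. As in the proof of Proposition \ref{pr:round}(a), (R4) gives a basic pricing whose support $B$ meets $D$. Let $B'\subseteq B\setminus D$ be minimal such that $B'\cup D$ supports a pricing. By minimality, $\si$ is the only linear dependency among the coordinates in $B'\cup D$, up to scaling.

Take a basic pricing $\be$ supported in $B'\cup D$. The proper subset $B'$ of $B$ supports no pricing, so $\beta_j=1$ for some $j\in D$. Then $\be-\si/\sigma_j$ is a basic pricing too. Hence $\si/\sigma_j$ is a difference of two binary vectors, as required.

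Now let $(\dd,1)$ be elementary in $L_F$, and let $d_e\ne0$. The zeros of $\dd$ together with $e$ contain a basis of $L_F$, which supports a basic pricing $\be$. Then $1=\be\dd=\beta_ed_e$, so $d_e=1$.
\end{proof}

\begin{proposition}\label{pr:structure}
If $\C$ is ideal and has no Braess triple, then every face of $\C$ is plain.
\end{proposition}

\begin{proof}
Let $F$ be a minimal face that is not plain. Let $\be$ be a basic pricing of $F$ that is not binary, let $W$ be its support, and let $V=\{e\in W : \beta_e\ne1\}$, which is nonempty. A single team is plain, so $\dim L_F\ge2$. We first determine $\be$ and then find a Braess triple.

\medskip\noindent\emph{Step 1: the facets.}
Each facet $G$ of $\operatorname{conv}F$ is plain, so it has a binary pricing $B\subseteq W$. The vector $\si^G=\be-B$ is nonzero, and $W$ is independent in $L_F$. So the equation $\si^G\x=0$ defines $L_G$ inside $L_F$. As $K_F$ is pointed, these equations have only the zero solution in $L_F$. Hence $W$ is a basis of $L_F$, and
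\begin{equation}\label{eq:span}
\mbox{the vectors } \si^G \mbox{ span } \R^W,\qquad |W|\ge2 .
\end{equation}
Up to scaling, $\si=\si^G$ is the only dependency among the coordinates in $W$ on $L_G$. By Proposition \ref{pr:plain} and (R1), its nonzero entries all have the same absolute value. The facet is of one of two types.

\begin{description}
\item[Type I.] $\sigma_j\ne0$ for some $j\in B$. Then $B-\si/\sigma_j$ is a basic pricing of $G$, and so is binary. Put $t=-\sigma_j$, and note that $t\ne1$ since $\beta_j\ne0$. It follows that $\be=\si=t$ on $W\setminus B$, and that $\be=1-t$ and $\si=-t$ on $B\cap V$. In particular the support of $\si$ is $V$.
\item[Type II.] $\si$ vanishes on $B$. Then $B\cap V=\emptyset$, and $\si=\be$ on $W\setminus B$.
\end{description}

\noindent\emph{Step 2: the pricing.}
Suppose that $V=W$. Since $B\ne\emptyset$, all facets have type I. If $t\ne1/2$ for all of them, then each $\si^G$ has entries $\pm t$ whose signs follow the level sets of $\be$. These vectors are parallel, contrary to (\ref{eq:span}). So $\be=1/2$ on $W$.

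Suppose that $V\ne W$. By (\ref{eq:span}), some $\si^G$ is nonzero at a task of $W\setminus V$. It has type II and that entry equals $1$, so $\be=-1$ on $V$. Now every $\si^G$ has entries $-1$ or $-2$ on $V$, and is therefore constant on $V$. By (\ref{eq:span}), $V$ consists of one task, which we call $a$.

Put $W_0=W$ in the first case and $W_0=W\setminus\{a\}$ in the second. In the first case, each team of $F$ meets $W_0$ in two tasks. In the second, it meets $W_0$ in two tasks if it contains $a$, and in one task otherwise. Since $W$ is a basis, these traces determine the teams of $F$. Let $H$ be the graph on $W_0$ whose edges are the traces of size two, and mark the nodes that are traces of size one.

If $H$ had a bipartition with all marked nodes on one side, that side would be a second pricing supported in $W$. So either $H$ has an odd cycle, or it is bipartite and has a path of odd length between two marked nodes.

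\medskip\noindent\emph{Step 3: the triple.}
Recall that a face $\{T_0,T_1,T_2\}$ is a Braess triple if $T_0$ has a task in neither of $T_1$ and $T_2$, a task in $T_1\setminus T_2$, and a task in $T_2\setminus T_1$. We list teams and tasks in this order.

In the bipartite case, take a shortest such path, with nodes $1,\ldots,m$, where $m$ is even. It has no chord and no marked inner node. The teams of $F$ that avoid the rest of $W_0$ form a face, and their traces on $W$ are
\[
\{1\},\ \{a,1,2\},\ \{a,2,3\},\ \ldots,\ \{a,m-1,m\},\ \{m\}.
\]
These vectors are linearly independent: a dependency would have alternating coefficients, and then it would not vanish at $a$. So any three of the teams form a face. If $m=2$, the teams with traces $\{a,1,2\},\{1\},\{2\}$ are a Braess triple, with tasks $a,1,2$. If $m\ge4$, the teams with traces $\{a,1,2\},\{1\},\{a,3,4\}$ are one, with tasks $2,1,a$.

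In the other case, take a chordless odd cycle $1,\ldots,m$, and let $T_i$ be the team of the edge $\{i,i+1\}$, with indices modulo $m$. These are the teams of $F$ that avoid the rest of $W_0$ and, if $a$ is defined, contain $a$. So they form a face. They are linearly independent, so any three of them form a face.

Since $\C$ is ideal, complementary slackness for a positive vector that defines $\{T_1,\ldots,T_m\}$ gives a cover $D$ that contains task $1$ and meets each $T_i$ exactly once. The tasks of $D$ partition the $m$ teams, and task $1$ accounts for two of them. So some task $g\in D$ lies in an odd number of the teams, but not in all. Among the maximal runs of consecutive teams that contain $g$, one has odd length. Let it begin at $T_i$. If its length is one, then $T_i,T_{i-1},T_{i+1}$ is a Braess triple, with tasks $g,i,i+1$. Otherwise $m\ge5$, and $T_i,T_{i-1},T_{i+2}$ is a Braess triple, with tasks $i+1,i,g$.

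Every case contradicts the hypothesis.
\end{proof}

For the min benchmark, \cite{cegp} and \cite{ah} give lower bounds. We can now say when it is given by the marginal cost formula.

\begin{theorem}\label{th:min}
For a set system $\C$, the following are equivalent.
\begin{description}
\item[(i)] For every $k\ge1$ and every market that is monopoly-free at $k$, $\nu(k)=k[\phi(k+1)-\phi(k)]$.
\item[(ii)] $\C$ is locally totally unimodular and has no Braess triple.
\item[(iii)] $\C$ is ideal and has no Braess triple.
\end{description}
\end{theorem}

\begin{proof}
By Proposition \ref{pr:upper}, we always have $\nu(k)\le\mu(k)\le k[\phi(k+1)-\phi(k)]$. So (i) implies (ii) by Theorems \ref{th:max} and \ref{th:one}. Proposition \ref{pr:blocker} shows that (ii) implies (iii).

Assume (iii). By Propositions \ref{pr:structure} and \ref{pr:plain}, all faces are plain and $\C$ is locally totally unimodular. Choose the cheapest set $S$ so that it contains no other $k$-feasible set, and let $\z$ be any equilibrium. We claim that some $(k+1)$-feasible set $S'$ that is cheapest under $\z$ contains $S$.

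Add to $\z$ generic positive amounts, of order $\epsilon^2$ on $S$ and of order $\epsilon$ elsewhere. In the perturbed market, distinct sets of agents have distinct costs. For small $\epsilon$, its cheapest $k$-feasible set is $S$, and its cheapest $(k+1)$-feasible set $S'$ is also cheapest under $\z$.

Let $\bar\x$ be an optimal solution of $\mathcal{P}(k+\frac12)$ in the perturbed market. As the costs are positive, $(\bar\x,k+\frac12)$ lies in the relative interior of some $K_F$. Write this point as in Proposition \ref{pr:round}(c). Since the market is exact at $k$, the integer points used come from cheapest sets, so they are $(\x^S,k)$ and $(\x^{S'},k+1)$. Thus $\bar\x=(\x^S+\x^{S'})/2$, and the optimal solution is unique. Moreover $\dd=\x^{S'}-\x^S$ satisfies $(\dd,1)\in L_F$, and $\bar x_e$ is fractional wherever $d_e\ne0$.

If $(\dd,1)$ were not elementary, then $L_F$ would contain a nonzero vector $(\dd',0)$ supported within the support of $\dd$. A short step from $\bar\x$ in either direction $\pm\dd'$ would be feasible, and $f$ would be affine along it. This contradicts uniqueness. So $\dd\ge\0$ by Proposition \ref{pr:plain}. Both $S$ and $S'$ use the cheapest agents for each task, and hence $S\subseteq S'$, as claimed.

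Finally, consider the market with costs $\z$. By (\ref{eq:b3}) no bid can be raised in it, so its max benchmark is $\z(S)$. Theorem \ref{th:max}, together with $\z=\cc$ on $S'\setminus S$, gives
\[
\z(S)=k[\z(S')-\z(S)]=k[\cc(S')-\cc(S)]\ge k[\phi(k+1)-\phi(k)].\qedhere
\]
\end{proof}

In particular, for the systems of \cite{ah}, agreement of the two benchmarks in all markets for $k=1$ implies their agreement for every $k$. For another example, let the tasks be the nodes of a bipartite graph and the teams its edges. This system is ideal, and teams of size two cannot form a Braess triple. So every equilibrium of the auction for $k$ pairs pays $k[\phi(k+1)-\phi(k)]$.

Plainness is related to the condition of \cite{cwy}, which requires the incidence matrices of certain subfamilies, with a column of ones appended, to have series--parallel matroids. That requirement describes neither the class of Theorem \ref{th:one} nor that of Theorem \ref{th:min}. Every subfamily of the edges of a triangle meets it, but this system is not locally totally unimodular. The teams $\{1,4\},\{1,2,5\},\{1,3,5\},\{2,3,5\}$ contain no Braess triple, but their matroid, which is defined by $\lam=x_4+x_5=x_1+x_2+x_3-x_5$, has a $U_{2,4}$ minor.

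\section{A System Without a Totally Unimodular Formulation}

Theorem \ref{th:max} provides one totally unimodular matrix for each face. We show that these matrices cannot always be assembled into one. Take nine tasks, and put
\[
R_1=\{1,5\},\quad R_2=\{2,5,6,7\},\quad R_3=\{3,6,7\},\quad R_4=\{4,7\},\qquad T_{ij}=R_i\cup\{j\}.
\]

\begin{theorem}\label{th:example}
The system $\C=\{T_{18},T_{28},T_{29},T_{39},T_{48},T_{49}\}$ is locally totally unimodular, but it has no totally unimodular formulation (\ref{eq:form}).
\end{theorem}

\begin{proof}
Under $\w=(3,1,2,3,1,1,1,1,1)$ every team costs $5$, so $\C$ is a face. The space $L=L_\C$ has dimension five and is given by
\begin{equation}\label{eq:net}
\begin{array}{lll}
\lam=x_1+x_7, & x_7=x_4+x_6, & x_6=x_2+x_3,\\
x_1+x_2=x_5,\quad & x_3+x_4+x_5=x_8+x_9,\quad & x_8+x_9=\lam .
\end{array}
\end{equation}
Put $g=x_8-x_1$ and $h=x_9-x_3$, so that $g+h=x_2+x_4$ on $L$. The cone $K_\C$ is cut out of $L$ by $x_1,x_2,x_3,x_4,g,h\ge0$. Indeed, $x_1$ and $x_3$ are the multipliers of $T_{18}$ and $T_{39}$. The other four multipliers form a $2\times2$ table with row sums $x_2,x_4$ and column sums $g,h$.

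\medskip\noindent\emph{The faces.}
If $g$ and $h$ both vanish on a face, then so do $x_2$ and $x_4$, and the equation $h=0$ follows from the other three. So each $L_F$ is obtained from $L$, $L\cap\{h=0\}$ or $L\cap\{g=0\}$ by setting coordinates to zero. By (R3) it suffices to check these three spaces.

In (\ref{eq:net}), each variable occurs once on a left side and once on a right side. These are the flow equations of a network, so $L$ is regular. Imposing $h=0$ splits the fifth equation into $x_3=x_9$ and $x_4+x_5=x_8$, which again gives a network. On $L\cap\{g=0\}$, every coordinate is a sum of consecutive variables among $x_1,\ldots,x_4$. This space is thus the row space of a totally unimodular matrix. So $\C$ is locally totally unimodular.

\medskip\noindent\emph{Two subspaces that are not regular.}
The space $L_1=L\cap\{g=h=0\}$ is parametrized by $x_1,x_2,x_3$. It has the basis
\[
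x_5=x_1+x_2,\qquad x_6=x_2+x_3,\qquad \lam=x_1+x_3 ,
\]
and the point with $x_1=x_2=x_3=\frac12$ violates (R2). The space $L_2$ spanned by the vectors $(T,1)$ for $T=T_{18},T_{29},T_{39},T_{48}$ is parametrized by $x_1,\ldots,x_4$. It has the basis
\[
x_3,\qquad x_5=x_1+x_2,\qquad x_7=x_2+x_3+x_4,\qquad x_8=x_1+x_4 ,
\]
and the point with $x_3=0$ and $x_1=x_2=x_4=\frac12$ violates (R2).

\medskip\noindent\emph{No formulation.}
Suppose that (\ref{eq:form}) is a totally unimodular formulation of $\C$, and let
\[
\hat L=\{(\x,\x',\lam) : \A\x+\A'\x'=\lam\bb\}.
\]
The nonnegative vectors of $\hat L$ with $\w\x=5\lam$ form a face of the cone of all its nonnegative vectors, and this face projects onto $K_\C$. Delete the auxiliary variables that vanish on it. We may then assume that the nonnegative vectors of $\hat L$ span $\hat L$ and project onto $K_\C$. By total unimodularity, each $(T,1)$ has a nonnegative integer lift to $\hat L$.

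By Farkas' lemma, $g$ and $h$ agree on $\hat L$ with nonnegative combinations of the coordinates. By total unimodularity, the coefficients can be chosen integer. Every task occurs in a team with $g=0$ and in a team with $h=0$, so only auxiliary variables appear in these combinations. Let $Z$ be the set of those that appear.

The teams $T_{18}$ and $T_{39}$ have $(g,h)=(0,0)$, so their lifts vanish on $Z$. The teams $T_{48}$ and $T_{29}$ have $(g,h)=(1,0)$ and $(0,1)$. So each of their lifts has exactly one nonzero entry in $Z$, and these entries are at different positions $i$ and $j$.

Let $M$ be the projection onto $(\x,\lam)$ of the vectors of $\hat L$ that vanish on $Z$. It is regular by (R3), it lies in $L_1$, and it contains $(T_{18},1)$ and $(T_{39},1)$. Since $L_1$ has dimension three and is not regular, these two vectors span $M$.

Now take any vector of $\hat L$ that vanishes on $Z\setminus\{i,j\}$. Subtracting multiples of the lifts of $T_{48}$ and $T_{29}$ makes it vanish on all of $Z$. So the vectors that vanish on $Z\setminus\{i,j\}$ project exactly onto $L_2$. By (R3), $L_2$ is then regular, a contradiction.
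\end{proof}

\end{document}
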